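\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Finite-Dimensional Boundary Control of Planar Reaction-Diffusion PDEs:\\
Spatially Varying Coefficients and the Worst-Case Number of Fixed Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For constant $\lambda>0$, the equation $u_t=\epsilon\Delta u+\lambda u$ on the unit square is known to be stabilizable at rate $c$ from one edge if the actuators satisfy a rank condition on $N\ge N_0$ Fourier modes, where $N_0^2=(c+\|\lambda\|_\infty)/(\pi^2\epsilon)$. We extend this theorem to every bounded, real, time-independent coefficient $\lambda(x,y)$. First, the rank condition remains sufficient when $N\ge N_0(1+C\chi\sqrt{\log(1+\delta)})$, where $\delta$ is the normalized oscillation of $\lambda$ and $\chi$ measures the conditioning of the actuators. Second, the logarithm is unavoidable: for any $m\geq2$ actuators there is a smooth coefficient of size $O(\epsilon m^2/\log m)$ with an uncontrollable unstable mode. Consequently, the least number of actuators that, with shapes chosen independently of $\lambda$, can stabilize every plant with $|\lambda|\le\bar\lambda$ at a rate $c\le\bar\lambda$ is of exact order $\sqrt{(\bar\lambda/\epsilon)\log(\bar\lambda/\epsilon)}$ for large $\bar\lambda/\epsilon$. Finally, we obtain the same order on convex sectors controlled on their arc, and on smooth simply connected planar domains controlled on any boundary arc.
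\end{abstract}

\section{Introduction}

\subsection{Boundary control of planar PDEs with finitely many actuators}
Backstepping \cite{KS} gives explicit boundary feedback laws for parabolic equations in one space variable, and it reaches higher dimensions when a symmetry splits the plant into one-dimensional problems. Vazquez \cite{V} used such a splitting for $u_t=\epsilon\Delta u+\lambda u$ on the unit square, with constant $\lambda>0$ and finitely many actuators of prescribed shape on one edge. His main theorem gives the decay rate $c$ if the matrix of the first $N$ sine coefficients of the shapes has rank $N$, for some $N\ge\sqrt{(c+\lambda)/(\pi^2\epsilon)}$. The proof relies on the decoupling of the sine modes, which is lost once $\lambda$ varies in the direction of the controlled edge.

For variable coefficients, stabilizability is characterized by the criterion of Fattorini \cite{F}; see Triggiani \cite{T} and Badra and Takahashi \cite{BT}. Designs based on it usually build the actuators from the eigenfunctions of the plant, as in \cite{B,Pr}, so that the shapes change with the coefficient. Families of actuators that are prescribed in advance have been studied in \cite{KR,PR}, also for time-dependent coefficients. Our question is how large a prescribed family on the boundary has to be. By Fattorini's criterion, this amounts to asking how many given functions can be orthogonal to the boundary flux of a Dirichlet solution of $\Delta v+Vv=0$.

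The question is related to the Landis problem on the decay of such solutions. For complex potentials the relevant frequency scale is $\|V\|_\infty^{2/3}$, as shown by Meshkov \cite{M}. For real potentials in the plane, Kenig, Silvestre and Wang \cite{KSW} improved on this under a sign condition, by reduction to a $\bar\partial$ equation. Logunov, Malinnikova, Nadirashvili and Nazarov \cite{LMNN} removed the sign condition, using perforated domains and quasiconformal maps. Building on their method, Ervedoza and Le Balc'h \cite{EL} bounded the cost of observing planar elliptic equations by $\exp(C\sqrt{\|V\|_\infty\log\|V\|_\infty})$ for large potentials. Decay on half-cylinders was studied by Filonov and Krymskii \cite{FK}. These are the estimates closest to ours. They compare the sizes of a solution in different regions, whereas we need the frequency content of its flux, together with examples that show when an estimate is optimal.

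\subsection{Contributions and outline}
Section~\ref{sec:modal} recalls how a feedback law is obtained from Fattorini's criterion. The new results follow in three parts.

First, in Section~\ref{sec:square}, we extend the theorem of \cite{V} to all real $\lambda\in L^\infty$. The condition on $N$ in Theorem~\ref{th:main} reduces exactly to that of \cite{V} when $\lambda$ is a positive constant. For the sinusoidal and the piecewise constant actuators proposed there, it costs at most a factor of order $\sqrt{\log N_0}$.

Second, in Section~\ref{sec:lower}, we show that no choice of shapes avoids this factor (Theorem~\ref{th:lower}). The square-root law of the constant coefficient case therefore fails for variable coefficients, and Corollary~\ref{cor:sharp} gives the law that replaces it when the decay rate does not exceed the bound on $|\lambda|$.

Finally, in Section~\ref{sec:domains}, we carry the result to convex sectors and to smooth simply connected domains.

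Throughout, $\lambda$ is independent of time. The feedback gains and the overshoot constant depend on $\lambda$; it is the shapes that are fixed in advance. Section~\ref{sec:concl} lists the questions left open.

\section{Modal Decomposition and Feedback Design}\label{sec:modal}

Let $\Omega\subset\mathbb R^2$ be a bounded domain that is convex or has a smooth boundary, and let $\Gamma$ be an arc of $\partial\Omega$ or all of it. Given $\epsilon>0$, a real $\lambda\in L^\infty(\Omega)$ and real shape functions $\phi_1,\dots,\phi_m\in L^2(\Gamma)$, extended by zero to $\partial\Omega$, consider
\begin{equation}\label{eq:plant}
u_t=\epsilon\Delta u+\lambda u\quad\text{in }\Omega,\qquad
u=\sum_{k=1}^mU_k(t)\phi_k\quad\text{on }\partial\Omega .
\end{equation}
The operator $\mathcal A=-\epsilon\Delta-\lambda$ with domain $H^2\cap H^1_0$ is self-adjoint. It has a real orthonormal eigenbasis $e_j$, with eigenvalues $\sigma_j\to\infty$. By a solution of \eqref{eq:plant} we mean, as usual, a function $u\in C([0,\infty);L^2(\Omega))$ whose coefficients $u_j=\langle u,e_j\rangle$ satisfy
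\begin{equation}\label{eq:modes}
\dot u_j=-\sigma_ju_j+\sum_{k=1}^mB_{jk}U_k,\qquad
B_{jk}=-\epsilon\int_\Gamma\phi_k\,\partial_ne_j .
\end{equation}

\begin{definition}[Hidden Mode]
A nonzero eigenfunction $e$ of $\mathcal A$ is \emph{hidden} if $\int_\Gamma\phi_k\,\partial_ne=0$ for $k=1,\dots,m$.
\end{definition}

The component of $u$ along a hidden mode with eigenvalue $\sigma$ is a multiple of $\mathrm e^{-\sigma t}$, whatever the control. The decay rate $c$ therefore requires that no mode with $\sigma<c$ be hidden. The converse is classical \cite{F,T,BT}. We include a proof that uses the Gramian feedback of \cite{L,U}.

Let $X=(u_j)$ and $B=(B_{jk})$, with $j$ restricted to $\sigma_j<c$. Put $\alpha_j=c+1-\sigma_j$ and
\begin{equation}\label{eq:law}
U=-B^\top Q^{-1}X,\qquad Q_{ij}=\frac{(BB^\top)_{ij}}{\alpha_i+\alpha_j}.
\end{equation}
If there is no such $j$, take $U=0$.

\begin{proposition}[Stability in the Absence of Hidden Modes]\label{pr:feedback}
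Let $c>0$ and assume that no eigenfunction with eigenvalue $\sigma<c$ is hidden. Then $Q$ is invertible, and for some $M$ the solutions of \eqref{eq:plant}, \eqref{eq:law} satisfy
\begin{equation}\label{eq:decay}
\|u(t)\|_{L^2(\Omega)}\le M\mathrm e^{-ct}\|u(0)\|_{L^2(\Omega)},\qquad t\ge0 .
\end{equation}
The same estimate holds in $H^1(\Omega)$ if the $\phi_k$ are traces of $H^1(\Omega)$ functions and $u(0)\in H^1(\Omega)$ satisfies the closed-loop boundary condition.
\end{proposition}

\begin{proof}
Let $\alpha=\operatorname{diag}(\alpha_j)$, so that $\xi^\top Q\xi=\int_0^\infty|B^\top\mathrm e^{-\alpha t}\xi|^2dt$. If this vanishes, then $B^\top$ annihilates the component of $\xi$ in each eigenspace, and the hypothesis gives $\xi=0$. Thus $Q>0$. Since $\alpha Q+Q\alpha=BB^\top$, the variable $Y=Q^{-1}X$ obeys the target system $\dot Y=-(\alpha+c+1)Y$. Hence $X$, $U$ and $\dot U$ are $O(\mathrm e^{-(c+1)t}\|u(0)\|_{L^2})$.

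Let $d_k\in L^2(\Omega)$ be the harmonic lifting of $\phi_k$, defined by $\int_\Omega d_k\Delta e=\int_\Gamma\phi_k\partial_ne$ for all $e\in H^2\cap H_0^1$. Equations \eqref{eq:modes} say exactly that $\tilde u=u-\sum_kU_kd_k$ is the mild solution of
\[
\tilde u_t+\mathcal A\tilde u=\sum_k(\lambda U_k-\dot U_k)d_k .
\]
This gives existence and uniqueness. The finitely many components of $\tilde u$ with $\sigma_j<c$ are bounded in terms of $X$ and $U$. On the complementary subspace, $\mathrm e^{-t\mathcal A}$ has norm $O(\mathrm e^{-ct})$ in $L^2$ and in $H_0^1$, and norm $O((1+t^{-1/2})\mathrm e^{-ct})$ from $L^2$ to $H^1_0$. Duhamel's formula gives \eqref{eq:decay}. It also gives the $H^1$ estimate, because the additional hypotheses mean that $d_k\in H^1$ and $\tilde u(0)\in H^1_0$.
\end{proof}

In \cite{V} the $H^1$ estimate is stated for all shapes in $L^2$. Some restriction like ours is needed, since a function whose boundary values have a jump does not belong to $H^1(\Omega)$.

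\section{Control of Spatially Varying Reaction-Diffusion Systems in Square Domains}\label{sec:square}

Let $\Omega=(0,1)^2$ and $\Gamma=\{1\}\times(0,1)$. Set
\begin{equation}\label{eq:N0}
N_0=\sqrt{\frac{c+\|\lambda\|_\infty}{\pi^2\epsilon}},\qquad
\delta=\frac{\operatorname{ess\,sup}\lambda-\operatorname{ess\,inf}\lambda}{\pi^2\epsilon}.
\end{equation}
In this section $\|\cdot\|$ is the $L^2$ norm and $C$ denotes absolute constants. A subscript $n$ indicates a coefficient in the orthonormal basis $\sqrt2\sin(n\pi y)$. We write $P_N$ for the projection on the first $N$ basis functions and $P_N^\perp=I-P_N$.

As in \cite{V}, let $\Phi$ be the $N\times m$ matrix with entries $\Phi_{nk}=\sqrt2\int_0^1\phi_k(y)\sin(n\pi y)\,dy$. When $\Phi$ has rank $N$, we use its pseudoinverse to define
\begin{equation}\label{eq:chi}
\chi=\max_{|\xi|=1}\Big\|\sum_{k=1}^m(\Phi^\dagger\xi)_k\phi_k\Big\|\ \ge1 .
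\end{equation}
For the shapes $\sin(k\pi y)$, $k\le N$, one has $\chi=1$. For the indicator functions of $N$ equal subintervals,
\[
\Phi_{nk}=\frac{2\sqrt2}{n\pi}\,\sin\frac{n\pi}{2N}\,\sin\frac{n\pi(k-1/2)}N .
\]
These rows are orthogonal, with squared norms at least $4/(\pi^2N)$, so $\chi\le\pi/2$.

A function orthogonal to all the shapes must contain high frequencies:
\begin{equation}\label{eq:high}
g\perp\phi_1,\dots,\phi_m\quad\Longrightarrow\quad\|g\|\le\chi\|P_N^\perp g\| .
\end{equation}
Indeed, some combination $\phi$ of the shapes has $P_N\phi=P_Ng$ and $\|\phi\|\le\chi\|P_Ng\|$. Then $\langle g,\phi\rangle=0$ gives $\|P_Ng\|\le\sqrt{\chi^2-1}\,\|P_N^\perp g\|$.

To exclude hidden modes, we show that the flux of an eigenfunction has very little high-frequency content. We use the distance $s=1-x$ to the controlled edge as a coordinate.

\subsection{Frequency Content of the Boundary Flux}

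The next proof takes two ideas from \cite{LMNN}. One is to apply the maximum principle to a complex gradient multiplied by a steep holomorphic weight. The other is that the maximum cannot lie where the solution varies slowly. In place of perforations and quasiconformal maps we use the classical similarity principle, as in \cite{KSW}, on the set where the gradient dominates the solution.

\begin{proposition}[High Frequencies of the Flux]\label{pr:flux}
There is an absolute constant $C_1$ with the following property. Let $\Lambda\ge2$, and let $V$ be real with $|V|\le\Lambda$ on the half-strip $\Pi=(0,\infty)\times(0,1)$. Let $v$ be a bounded real weak solution of $\Delta v+Vv=0$ in $\Pi$ that vanishes on $\partial\Pi$, and put $g=v_s(0,\cdot)$. Then $g=0$ implies $v=0$, and
\begin{equation}\label{eq:tail}
\|P_N^\perp g\|\le\frac{C_1\Lambda}{N^2}\|g\|\qquad\text{for }N\ge C_1\sqrt{\Lambda\log\Lambda}.
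\end{equation}
\end{proposition}

\begin{proof}
Extend $v$ to the plane by odd reflections, and $V$ by even ones. Then $v$ is $2$-periodic in $y$, it belongs to $W^{2,p}_{\rm loc}$ for all finite $p$, and $\nabla v$ is bounded and continuous. Put $z=s+iy$ and $w=v_s-iv_y$. Since $v$ is real, $|w|=|\nabla v|$, and the equation reads $\bar\partial w=-Vv/2$. Let $\mu=C'\sqrt{\Lambda\log\Lambda}$, with a large absolute constant $C'$.

\medskip\noindent
Step 1 (An integrating factor). On the open set $\mathcal O=\{|w|>\mu|v|\}$ let $a=-Vv/(2w)$, and let $a=0$ elsewhere. Then $|a|\le\Lambda/(2\mu)$. For $s\ge0$ define
\[
\omega(z)=\frac12\int_{(0,\infty)\times(0,2)}
\Big[a(\zeta)\Big(\coth\frac{\pi(z-\zeta)}2+1\Big)
+\overline{a(\zeta)}\Big(\coth\frac{\pi(z+\bar\zeta)}2-1\Big)\Big]dA(\zeta).
\]
Both kernels decay exponentially as $\Re\zeta\to\infty$. The function $\frac12\coth(\pi z/2)$ has period $2i$ and principal part $1/(\pi z)$, and the second term is holomorphic for $s>0$. Hence $\bar\partial\omega=a$ for $s>0$. On $s=0$ the second term is minus the conjugate of the first, so $\Re\omega=0$ there.

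For $|\Im z|\le1$, the derivative of $\coth(\pi z/2)$ is $O(|z|^{-2}\mathrm e^{-|\Re z|})$. Splitting the integral at distance $2d$ from the singularities gives
\[
|\omega(z)-\omega(z')|\le C\frac\Lambda\mu\,d\log\frac1d\qquad\text{for }|z-z'|\le d\le\tfrac12 .
\]
We fix $C'$ so large that $\mu^2\ge\Lambda$ and
\begin{equation}\label{eq:omega}
|\omega(z)-\omega(z')|\le\tfrac1{10}\qquad\text{for }|z-z'|\le\frac1{4\mu}.
\end{equation}
In particular, $|\Re\omega(z)|\le(1+4\mu s)/10$. In $\mathcal O\cap\{s>0\}$ we have $\bar\partial(\log w-\omega)=0$ locally, so $w\mathrm e^{-\omega}$ is holomorphic there.

\medskip\noindent
Step 2 (Maximum principle). Fix $y_0\in\mathbb R$ and consider, for $s\ge0$,
\[
\Theta(z)=\frac{\mathrm e^{-4\mu z-\omega(z)}}{1+\mu(z-iy_0)},\qquad
\mathcal M(z)=\max\{|w(z)|,\mu|v(z)|\}\,|\Theta(z)| .
\]
The function $\mathcal M$ is continuous and tends to zero at infinity. Assume $v\ne0$. Among the maximum points of $\mathcal M$, choose one, $z_*$, whose real part $s_*$ is least.

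Suppose that $z_*\notin\mathcal O$, so that $\mathcal M(z_*)=\mu|v(z_*)\Theta(z_*)|>0$. Let $t_*=\min\{s_*,1/(4\mu)\}$. For $0\le t\le t_*$, \eqref{eq:omega} gives $|\Theta(z_*-t)|\ge\mathrm e^{4\mu t-1/10}|\Theta(z_*)|$. By maximality,
\[
|v(z_*-t)|\le\mathrm e^{1/10-4\mu t}|v(z_*)|,\qquad
|\nabla v(z_*-t)|\le\mathrm e^{1/10}\mu|v(z_*)| .
\]
Integrating the second inequality yields $|v(z_*-t_*)|\ge(1-\mathrm e^{1/10}/4)|v(z_*)|>\frac12|v(z_*)|$. If $t_*=s_*$, this contradicts the boundary condition. If $t_*=1/(4\mu)$, it contradicts the first inequality, because $\mathrm e^{-9/10}<\frac12$.

Therefore $z_*\in\mathcal O$. If $s_*>0$, then near $z_*$ the function $\mathcal M$ is the modulus of the holomorphic function $w\Theta$. It is then constant near $z_*$, against the choice of $s_*$. So $s_*=0$, and
\[
\max\mathcal M=g^*(y_0),\qquad\text{where}\quad
g^*(y_0)=\max_{y\in\mathbb R}\frac{|g(y)|}{\sqrt{1+\mu^2(y-y_0)^2}} .
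\]
Evaluating $\mathcal M$ at $s+iy_0$, we obtain
\begin{equation}\label{eq:growth}
|\nabla v(s,y_0)|\le2\mathrm e^{6\mu s}g^*(y_0),\qquad s\ge0,\ y_0\in\mathbb R .
\end{equation}
In particular, $g=0$ implies $v=0$.

\medskip\noindent
Step 3 (Passage to $L^2$). We treat $g^*$ in the standard way for Peetre's maximal function. Its definition gives
\begin{equation}\label{eq:slow}
g^*(y')\le\sqrt{2(1+\mu^2(y-y')^2)}\;g^*(y).
\end{equation}
Let $y_1$ attain the maximum that defines $g^*(y_0)$. By \eqref{eq:slow}, $g^*(y_1)\le\sqrt2|g(y_1)|$. By \eqref{eq:growth}, \eqref{eq:slow} and oddness, $|v|\le C|g(y_1)|/\mu$ on the disk of radius $1/\mu$ centered at $iy_1$. Since $|V|\le\mu^2$, the interior $C^{1,1/2}$ estimate on this disk gives
\[
|g(y)-g(y_1)|\le C(\mu|y-y_1|)^{1/2}|g(y_1)|\qquad\text{for }|y-y_1|\le\frac1{2\mu}.
\]
Thus $|g|\ge|g(y_1)|/2$ on an interval of length $1/(C\mu)$ around $y_1$, and
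\[
g^*(y_0)^2\le C\int_{\mathbb R}\frac{\mu\,g(y)^2}{1+\mu^2(y-y_0)^2}\,dy .
\]
Integration over a period in $y_0$ shows that $\|g^*\|\le C\|g\|$. With \eqref{eq:growth}, this gives $\|v(s,\cdot)\|\le Cs\,\mathrm e^{6\mu s}\|g\|$.

\medskip\noindent
Step 4 (High modes). The coefficient $v_n(s)$ is a bounded solution of $v_n''-\pi^2n^2v_n=-(Vv)_n$ with $v_n(0)=0$. Hence $g_n=\int_0^\infty\mathrm e^{-\pi ns}(Vv)_n\,ds$. For $\pi N\ge12\mu$, Minkowski's inequality gives
\[
\|P_N^\perp g\|\le\Lambda\int_0^\infty\mathrm e^{-\pi Ns}\|v(s,\cdot)\|\,ds\le\frac{C\Lambda}{N^2}\|g\| .\qedhere
\]
\end{proof}

\subsection{Coefficients with Small Oscillation}

If the potential is close to a constant, the coupling between the sine modes can be treated as a perturbation, and no logarithm appears.

\begin{proposition}[Perturbative Estimates]\label{pr:small}
Let $v\in H^2\cap H^1_0((0,1)^2)$ solve $\Delta v+(E+W)v=0$, where $E$ is a constant with $-2\pi^2N_0^2\le E\le\pi^2N_0^2$ and $|W|\le\pi^2\delta$. Put $g=v_s(0,\cdot)$.
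\begin{enumerate}
\item[(a)] If $\pi^2\delta\le\frac12$ and $N\ge N_0$, then $\|P_N^\perp g\|\le2\delta(N+1-N_0)^{-2}\|g\|$.
\item[(b)] If $N\ge20\max\{1,N_0,\delta\}$, then $\|P_N^\perp g\|\le2\pi^2\delta N^{-1}\|g\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $f=Wv$ and $\nu_n^2=\pi^2n^2-E$, so that $v_n''-\nu_n^2v_n=-f_n$ and $v_n(0)=v_n(1)=0$. For every $n$,
\begin{equation}\label{eq:cauchy}
v_n(s)=g_n\frac{\sinh\nu_ns}{\nu_n}-\int_0^s\frac{\sinh\nu_n(s-t)}{\nu_n}f_n(t)\,dt .
\end{equation}
When $\nu_n>0$ we may also use the Dirichlet Green function. It is bounded by $\mathrm e^{-\nu_n|s-t|}/(2\nu_n)$, its $s$-derivative is bounded by $1$, and it gives
\begin{equation}\label{eq:gn}
|g_n|\le\int_0^1\mathrm e^{-\nu_ns}|f_n(s)|\,ds .
\end{equation}

(a) Use \eqref{eq:cauchy} if $\nu_n^2\le0$, and the Green function otherwise. In both cases $|v_n(s)|\le s(|g_n|+\|f_n\|)$. Hence $\|v(s,\cdot)\|\le s(\|g\|+\|f\|)$. As $\|f\|\le\|v\|/2$, it follows that $\|v(s,\cdot)\|\le2s\|g\|$. For $n>N$ we have $\nu_n\ge\pi(N+1-N_0)$, and (a) follows from \eqref{eq:gn} and Minkowski's inequality.

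(b) The real $\nu_n$ that are at least $N-1$ are spaced by at least $3$, because $d\nu_n/dn=\pi(1+E/\nu_n^2)^{1/2}\ge3$ in that range. So some $\kappa\in[N,N+3]$ is at distance at least $1$ from every real $\nu_n$.

If $\nu_n^2\le(\kappa-1)^2$, the function $\mathrm e^{-\kappa s}\sinh(\nu_ns)/\nu_n$ has $L^1$ and $L^\infty$ norms at most $1/\kappa$ on $(0,\infty)$. If $\nu_n\ge\kappa+1$, then $\int_{\mathbb R}\mathrm e^{-\kappa r-\nu_n|r|}dr/(2\nu_n)=(\nu_n^2-\kappa^2)^{-1}\le1/\kappa$. We apply Young's inequality to \eqref{eq:cauchy} in the first case and to the Green representation in the second. Summing over $n$,
\[
\|\mathrm e^{-\kappa s}v\|\le\kappa^{-1}\big(\|g\|+\|\mathrm e^{-\kappa s}f\|\big).
\]
Since $\pi^2\delta/\kappa\le\frac12$, this implies $\|\mathrm e^{-\kappa s}f\|\le2\pi^2\delta\|g\|/N$. For $n>N$ we have $\nu_n\ge3N\ge\kappa$, so \eqref{eq:gn} gives (b).
\end{proof}

\subsection{Stabilization under the Rank Condition}

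We can now state the main theorem.

\begin{theorem}[Finite-Dimensional Control with Variable Reaction]\label{th:main}
There is an absolute constant $C_0$ with the following property. Consider \eqref{eq:plant} on the unit square, with a real $\lambda\in L^\infty(\Omega)$ and shapes $\phi_1,\dots,\phi_m\in L^2(0,1)$ on the edge $x=1$. Let $c>0$. Assume that $\operatorname{rank}\Phi=N$ for an integer $N$ such that
\begin{equation}\label{eq:cond}
N\ge N_0\Big(1+C_0\,\chi\sqrt{\log(1+\delta)}\Big),
\end{equation}
with $N_0$, $\delta$ and $\chi$ given by \eqref{eq:N0} and \eqref{eq:chi}. Then the control law \eqref{eq:law} is well defined, and the closed loop decays at rate $c$ in $L^2$. It also decays at rate $c$ in $H^1$ under the regularity and compatibility conditions of Proposition~\ref{pr:feedback}.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:feedback}, it suffices to exclude a real hidden mode $e$ with eigenvalue $\sigma<c$. Suppose there is one. Since $\sigma\ge2\pi^2\epsilon-\|\lambda\|_\infty$, we have $N_0^2>2$.

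The function $v(s,y)=e(1-s,y)$ solves $\Delta v+Vv=0$, with $V=(\lambda+\sigma)/\epsilon$ and $|V|\le\Lambda:=2\pi^2N_0^2$. After repeated odd reflection in $s$, it satisfies the hypotheses of Proposition~\ref{pr:flux}. In particular, $g=v_s(0,\cdot)$ is not zero. It also satisfies the hypotheses of Proposition~\ref{pr:small}, with $E=\operatorname{ess\,sup}V$. Put $\theta=\|P_N^\perp g\|/\|g\|$. By \eqref{eq:high}, $\theta\ge1/\chi$. We distinguish three cases, taking $C_0$ large.

Case 1 ($\pi^2\delta\le\frac12$). Here $\log(1+\delta)\ge\delta/2$, so $(N-N_0)^2\ge C_0^2\chi^2\delta$. Proposition~\ref{pr:small}(a) gives $\theta\le2/(C_0\chi)^2$.

Case 2 ($\frac1{2\pi^2}<\delta\le N_0$). Here $N\ge C_0\chi N_0/5$. Proposition~\ref{pr:small}(b) applies and gives $\theta\le10\pi^2/(C_0\chi)$.

Case 3 ($\delta>N_0$). Here $N\ge C_0\chi N_0\sqrt{\log(1+N_0)}\ge C_1\sqrt{\Lambda\log\Lambda}$. Estimate \eqref{eq:tail} gives $\theta\le C/(C_0\chi)^2$.

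In each case $\theta<1/\chi$, which is a contradiction.
\end{proof}

For constant $\lambda$ we have $\delta=0$, and \eqref{eq:cond} becomes the condition $N\ge N_0$ of \cite{V}, whatever the value of $\chi$. In general $\delta\le2N_0^2$. Thus, for large $N_0$, a single family of $O(N_0\sqrt{\log N_0})$ sinusoids, or of as many equal patches, serves every bounded coefficient and every rate that correspond to this value of $N_0$.

\section{A Lower Bound on the Number of Actuators}\label{sec:lower}

We now construct a hidden mode for arbitrary shapes. As in Meshkov's example \cite{M}, we modify a harmonic function and define the potential as $-\Delta e/e$. A real function has nodal curves, and its Laplacian has to vanish on them. The following correction ensures this.

Let $v$ be smooth and real, with $\nabla v\ne0$ on the support of $\Delta v$. Put
\begin{equation}\label{eq:corr}
b=-\frac{\Delta v}{2|\nabla v|^2},\qquad e=v+bv^2,
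\end{equation}
with $b=0$ outside that support. Since $\Delta v+2b|\nabla v|^2=0$, we find, provided that $|bv|\le\frac12$,
\begin{equation}\label{eq:V}
\Delta e+Ve=0,\qquad V=-\frac{2b\Delta v+4\nabla b\cdot\nabla v+v\Delta b}{1+bv}.
\end{equation}
In this section $z$ is the complex coordinate of the plane, and $D_r$ is the disk $|z|<r$.

\subsection{Absorbing a Pole into the Reaction Coefficient}

Consider a harmonic function that oscillates at frequency $K$ near a simple pole. Smoothing the pole at the scale $1/K$ produces a potential of size $K^2$. We gain a factor $\log K$ by first lowering the frequency gradually, over about $\log K$ dyadic scales.

\begin{proposition}[Absorption of a Simple Pole]\label{pr:lens}
There are absolute constants $C$ and $K_0$ with the following property. Let $K\ge K_0$ and $G(z)=\mathrm e^{\gamma(z)}/z$, where $\gamma$ is holomorphic and $|\gamma'|\le K$ on the disk $|z|<K^{-3/5}$. Then there are smooth real functions $e$ and $V$ on this disk such that
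\[
\Delta e+Ve=0,\qquad|V|\le\frac{CK^2}{\log K},
\]
and such that $e=\Im G$ and $V=0$ near its boundary.
\end{proposition}

\begin{proof}
Let $L=\log K$. Dilate the plane by the factor $K/\sqrt L$, keeping the names $z$ and $\gamma$. Now $|\gamma'|\le\sqrt L$ on the disk of radius $K^{2/5}/\sqrt L$, and we have to achieve $|V|\le C$. Write
\[
\gamma(z)=\gamma(0)+A\mathrm e^{i\vartheta}z+\gamma_2(z),\qquad A=|\gamma'(0)|\le\sqrt L,\quad\gamma_2'(0)=0,
\]
and let $R=K^{1/10}$. By Cauchy's estimates, the derivatives of $\gamma_2$ of orders one to four are at most $1/L$ on $\overline{D_R}$ when $K$ is large.

\medskip\noindent
Step 1 (Lowering the frequency). Let $A_0\ge1$ be an absolute constant, chosen below. If $A\le A_0$, put $e=\Im G$ and go to Step 2. Otherwise fix a smooth nondecreasing $\eta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $r=|z|$, define
\[
\mu(r)^2=A_0^2+(A^2-A_0^2)\,\eta\Big(\frac{\log r}{\log R}\Big),\qquad
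\psi(z)=\frac{\mu(r)}A\,z,\qquad v=\Im(G\circ\psi).
\]
The map $\psi$ is linear for $r\le1$ and is the identity for $r\ge R$. Thus $v$ is harmonic away from the origin and from the annulus $1\le r\le R$. All the estimates that follow are on this annulus, with constants independent of $A_0$ and $K$.

Since $A^2\le10\log R$, the quantities $(r\partial_r)^j\mu^2$ are bounded for $1\le j\le4$. So the Cartesian derivatives of $\mu$ of order $j$ are $O(r^{-j}/\mu)$, and those of $\psi$ are $O(1)$. Locally, $G\circ\psi=\mathrm e^\Psi$ with
\[
\Psi=\mathrm e^{i\vartheta}z\mu-\log z+\big(\gamma_2\circ\psi-\log\mu\big)+\text{const}.
\]
The derivatives of the bracket are $O(\mu^{-2})$, because $\mu^2\le L$. It follows that
\[
\partial\Psi=\mathrm e^{i\vartheta}\mu+O(1),\qquad\bar\partial\Psi=O(1/\mu).
\]
Moreover, the derivatives of orders one to three are $O(1)$ for $\partial\Psi$ and $O(1/\mu)$ for $\bar\partial\Psi$. Hence $\Delta\mathrm e^\Psi=q\,\mathrm e^\Psi$, where $q=4\,\partial\Psi\,\bar\partial\Psi+4\,\partial\bar\partial\Psi$ is bounded together with its first two derivatives. Writing $\mathcal E=|\mathrm e^\Psi|$, we obtain
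\[
|\nabla^jv|\le C\mu^j\mathcal E\quad(0\le j\le3),\qquad
|\nabla^j\Delta v|\le C\mu^j\mathcal E\quad(0\le j\le2).
\]
For large $A_0$ we also have
\[
|\nabla v|=\big|\mathrm e^\Psi\partial\Psi-\overline{\mathrm e^\Psi\bar\partial\Psi}\big|\ge\mu\mathcal E/2 .
\]
The function $b$ in \eqref{eq:corr} therefore satisfies $|\nabla^jb|\le C\mu^{j-2}/\mathcal E$ for $0\le j\le2$. We fix $A_0$ so large that $|bv|\le C/A_0^2\le\frac12$. Then the potential \eqref{eq:V} is bounded by an absolute constant, and $e=v$ outside the annulus.

\medskip\noindent
Step 2 (Removing the pole). In both cases we now have $e=\Im(\mathrm e^{\tilde\gamma}/z)$ for $0<r<1$, where $\tilde\gamma$ is holomorphic and $|\tilde\gamma'|\le A_0+1$. Let $\tau(z)=z\exp(\Re\tilde\gamma(0)-\tilde\gamma(z))$. Then $|\tau|\ge\mathrm e^{-A_0-1}r$ and $|\tau'|\le C$, and $e$ is a constant multiple of $\Im\tau/|\tau|^2$.

Fix a smooth positive function $\beta$ on $[0,\infty)$ with $\beta(t)=1/t$ for $t\ge\mathrm e^{-2A_0-2}/4$. Replace $\Im\tau/|\tau|^2$ by $\beta(|\tau|^2)\Im\tau$. This changes nothing for $r\ge\frac12$. The new function $e$ is smooth, and since $\tau$ is holomorphic,
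\[
\Delta e=|\tau'|^2\,\frac{8\beta'(t)+4t\beta''(t)}{\beta(t)}\bigg|_{t=|\tau|^2}\,e .
\]
The coefficient of $e$ is smooth and bounded by an absolute constant.
\end{proof}

\subsection{Construction of a Hidden Mode}

Linear algebra provides a harmonic function with one pole, of order at most $m$, whose flux is orthogonal to the shapes. We split this pole into $2m$ well separated simple poles, and then absorb each of them.

\begin{theorem}[Failure of Any Fixed Family of Actuators]\label{th:lower}
Let $\Omega\subset\mathbb R^2$ be a bounded domain that is convex or has a smooth boundary. There is a constant $C_\Omega$ such that, for all $m\ge2$ and all $\phi_1,\dots,\phi_m\in L^2(\partial\Omega)$, there exists $\lambda\in C^\infty(\overline\Omega)$ with
\[
0<\lambda\le C_\Omega\,\frac{\epsilon\,m^2}{\log m}
\]
for which \eqref{eq:plant} has a hidden mode with a negative eigenvalue. For some initial state, the solution therefore grows exponentially under every control.
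\end{theorem}

\begin{proof}
By adding zero shapes we may assume that $m$ is large. After a translation and a dilation, which only affect $C_\Omega$, we may assume that $\overline{D_{10}}\subset\Omega$.

\medskip\noindent
Step 1 (A multipole with orthogonal flux). For $a\in\mathbb C^m$ let
\[
h=\Im\sum_{j=1}^ma_jz^{-j}-H,
\]
where $H$ is the harmonic function in $\Omega$ that makes $h$ vanish on $\partial\Omega$. Away from the origin, $h$ is of class $H^2$ up to the boundary. The conditions $\int_{\partial\Omega}\phi_k\partial_nh=0$ are $m$ real linear equations in $2m$ real unknowns. Fix a solution with $\max_j|a_j|=1$. Then $|H|\le1$, so on $D_9$ we can write $h=\Im F$, where $F-\sum a_jz^{-j}$ is holomorphic and bounded by an absolute constant.

The functions $z^mF$ and $z^{m+1}F'$ are holomorphic and bounded by $\mathrm e^{Cm}$ on $D_8$. Each has a Taylor coefficient of modulus at least $1$, and hence has modulus at least $1$ at some point of the unit circle. By Jensen's formula centered at that point, each has at most $Cm$ zeros in $D_5$. Dividing out these zeros and applying Harnack's inequality, we write each of the two functions in the form
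\begin{equation}\label{eq:factor}
\mathrm e^{\ell(z)}\prod_{l}(z-z_l),\qquad|\Re\ell|+|\ell'|\le Cm\ \text{ on }D_3,
\end{equation}
with at most $Cm$ factors.

For the zeros of $z^{m+1}F'$ we have $\int_1^2\sum_l\log\big|r-|z_l|\big|\,dr\ge-Cm$. So $|F'|\ge\mathrm e^{-Cm}$ on some circle $|z|=r_0$ with $1\le r_0\le2$. As $|F''|\le\mathrm e^{Cm}$ nearby, we may enlarge $C$ so that
\begin{equation}\label{eq:ring}
|\nabla h|\ge\mathrm e^{-Cm}\quad\text{on the annulus }\mathcal R=\big\{\,\big||z|-r_0\big|\le\mathrm e^{-Cm}\big\}.
\end{equation}
From now on, $z_l$ and $\ell$ refer to the factorization of $z^mF$.

\medskip\noindent
Step 2 (Splitting the pole). Let $\rho\in(0,\frac1{10})$ be a constant to be chosen in Step 3. In this step $C$ and $\kappa>0$ may depend on $\rho$. Let $\mathcal B$ and $\mathcal B'$ be the disks with center $\frac12$ and radii $\frac1{100}$ and $\frac1{50}$.

The function $1/|z|$ is locally integrable. By Chebyshev's inequality, if $C$ is large and $\kappa$ is small, then for $\zeta$ in at least half of $\mathcal B$ by area both points $p=\rho\zeta$ and $p=\rho/\bar\zeta$ satisfy
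\begin{equation}\label{eq:good}
\sum_l\frac1{|p-z_l|}\le Cm,\qquad\min_l|p-z_l|\ge\kappa m^{-1/2}.
\end{equation}
Since $m$ disks of radius $\kappa m^{-1/2}$ have total area $\pi\kappa^2$, for small $\kappa$ we can successively choose such points $\zeta_1,\dots,\zeta_m$ at mutual distances at least $\kappa m^{-1/2}$. Let $\mathcal P\subset D_{1/4}$ be the set of the $2m$ corresponding points $p$. They are separated by at least $\rho\kappa m^{-1/2}$.

Define
\[
T(\zeta)=\prod_{i=1}^m(\zeta-\zeta_i)(\zeta^{-1}-\bar\zeta_i)=\sum_{|j|\le m}t_j\zeta^j,\qquad
Z(\zeta)=\frac{t_0}2+\sum_{j=1}^mt_j\zeta^j .
\]
On the unit circle, $2\Re Z=T=\prod_i|\zeta-\zeta_i|^2$. Hence $1\le t_0\le4^m$, $\Re Z>0$ in the unit disk, and
\begin{equation}\label{eq:reflect}
T(\zeta)=Z(\zeta)+\overline{Z(1/\bar\zeta)}=\overline{T(1/\bar\zeta)} .
\end{equation}
The standard bounds for functions with positive real part give $t_0/7\le|Z|\le2t_0$ on $\mathcal B'$ and $|Z|\le t_0$ on $\overline{D_{1/5}}$. On $\mathcal B'$ we also have $|T|\le10^{-m}$. By \eqref{eq:reflect}, $t_0/14\le|Z|\le3t_0$ both on $\mathcal B'$ and on its reflection in the unit circle. Therefore $|Z'/Z|\le C$ on a fixed neighborhood of $\overline{\mathcal B}$ and of its reflection.

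Now put
\[
G(z)=F(z)\,\frac{Z(z/\rho)}{T(z/\rho)}
=\text{const}\cdot\frac{z^mF(z)\,Z(z/\rho)}{\prod_{p\in\mathcal P}(z-p)} .
\]
The singularities of $G$ in $D_3$ are simple poles at the points of $\mathcal P$. By separation, the $j$th nearest neighbor of a pole is at distance at least $\sqrt{j/m}/C$ from it, so $\sum_{p'\ne p}|p-p'|^{-1}\le Cm$. Together with \eqref{eq:factor} and \eqref{eq:good}, this shows that
\begin{equation}\label{eq:local}
G=\frac{\mathrm e^{\gamma_p}}{z-p},\quad|\gamma_p'|\le Cm,\qquad
\text{on the disjoint disks }|z-p|<\tfrac13\rho\kappa m^{-1/2}.
\end{equation}
For $|\zeta|\ge5$ we have $|T(\zeta)|\ge(|\zeta|/4)^m$ and $|T(\zeta)-Z(\zeta)|\le t_0\le4^m$. Consequently,
\begin{equation}\label{eq:close}
|G-F|\le(32\rho)^m|F|\qquad\text{for }\tfrac12\le|z|\le3 .
\end{equation}

\medskip\noindent
Step 3 (Gluing). Choose a radial cutoff $\eta$, equal to $1$ inside the annulus $\mathcal R$ and to $0$ outside it, whose derivatives up to order four are at most $\mathrm e^{Cm}$. Put $v=h+\eta\Im(G-F)$. By \eqref{eq:close} and Cauchy's estimates, $\|v-h\|_{C^4(\mathcal R)}\le\mathrm e^{Cm}\rho^m$, with $C$ independent of $\rho$.

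We apply \eqref{eq:corr} on $\mathcal R$. If $\rho$ is small, \eqref{eq:ring} holds for $v$ up to a factor $2$, and then $\|b\|_{C^2(\mathcal R)}\le\mathrm e^{Cm}\rho^m$, with a larger $C$ that is still independent of $\rho$. We can thus fix $\rho$, independently of $m$, so that $|bv|\le\frac12$ and $|V|\le1$ in \eqref{eq:V}. The corrected function equals $h$ outside $\mathcal R$ and $\Im G$ inside it.

\medskip\noindent
Step 4 (Conclusion). Let $K=Cm$ be the bound in \eqref{eq:local}. For large $m$, the radius in \eqref{eq:local} exceeds $K^{-3/5}$, so Proposition~\ref{pr:lens} applies at every $p\in\mathcal P$. We obtain a nonzero $e\in H^2\cap H^1_0(\Omega)$ and a real $V\in C_c^\infty(\Omega)$ with
\[
\Delta e+Ve=0,\qquad\|V\|_\infty\le\frac{Cm^2}{\log m}.
\]
Outside $D_3$ we have $e=h$, so the flux of $e$ is orthogonal to the shapes. For $\lambda=\epsilon(V+\|V\|_\infty+1)$, the function $e$ is a hidden mode with eigenvalue $-\epsilon(\|V\|_\infty+1)$.
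\end{proof}

Applied to $m$ sinusoidal shapes, with $c$ fixed, the theorem produces plants that cannot be stabilized although $\Phi$ is a multiple of the identity and $N/N_0$ is arbitrarily large. So no condition of the form $N\ge CN_0$ can replace \eqref{eq:cond}.

To combine the two theorems, let $m_*(\bar\lambda,c)$ be the least $m$ for which there are shapes $\phi_1,\dots,\phi_m\in L^2(\Gamma)$ with the following property: for each real $\lambda$ with $\|\lambda\|_\infty\le\bar\lambda$, some feedback law achieves \eqref{eq:decay}.

\begin{corollary}[Exact Order of the Number of Actuators]\label{cor:sharp}
On the unit square controlled from one edge, there is an absolute constant $C$ such that, for $\bar\lambda/\epsilon\ge C$ and $0<c\le\bar\lambda$,
\begin{equation}\label{eq:sharp}
\frac1C\sqrt{\frac{\bar\lambda}\epsilon\log\frac{\bar\lambda}\epsilon}
\ \le\ m_*(\bar\lambda,c)\ \le\
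C\sqrt{\frac{\bar\lambda}\epsilon\log\frac{\bar\lambda}\epsilon}.
\end{equation}
Both sinusoidal actuators and equal patches achieve the upper bound.
\end{corollary}

\begin{proof}
Put $K=\bar\lambda/\epsilon$. For every admissible $\lambda$, both $N_0^2$ and $\delta$ are at most $2K/\pi^2$. The upper bound follows from Theorem~\ref{th:main} and $\chi\le\pi/2$. For the lower bound, let $m=\lfloor\kappa\sqrt{K\log K}\rfloor$. If $\kappa$ is small and $K$ is large, then $C_\Omega m^2/\log m\le K$, and Theorem~\ref{th:lower} rules out every family of at most $m$ shapes.
\end{proof}

\section{Sector Domains and Irregular Domains}\label{sec:domains}

Proposition~\ref{pr:flux} uses only the size of the potential, so it can be transported by conformal maps. Let $\Omega$ be bounded, and convex or smooth. Suppose that $f$ maps the half-strip $\Pi$ conformally onto $\Omega$, sends the short side onto $\Gamma$, and satisfies $|f'|\le J$. This holds in two cases of interest.

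For a sector of radius $R$ and opening $\theta_0\le\pi$, controlled on its arc, take $f(z)=R\mathrm e^{\theta_0(i-z)}$ and $J=R\theta_0$.

For a smooth simply connected domain and any proper arc $\Gamma$, first map $\Pi$ onto the unit disk by $(\cosh\pi z-i)/(\cosh\pi z+i)$, which has a bounded derivative. Then apply a Riemann map, normalized so that the short side goes to $\Gamma$. Its derivative is bounded by the Kellogg--Warschawski theorem \cite[Chapter 3]{Po}.

Given $\tilde\phi_k\in L^2(0,1)$, define shapes on $\Gamma$ by $\phi_k(f(iy))=\tilde\phi_k(y)$, and compute $\Phi$ and $\chi$ from the $\tilde\phi_k$. Equal patches become the indicator functions of a partition of $\Gamma$ into arcs.

\begin{theorem}[Finite-Dimensional Control on Other Planar Domains]\label{th:domains}
In this setting, let $\lambda\in L^\infty(\Omega)$ be real, let $c>0$, and define $N_0$ by \eqref{eq:N0}. There is an absolute constant $C$ such that the conclusions of Proposition~\ref{pr:feedback} hold whenever $\operatorname{rank}\Phi=N$ and
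\[
N\ge C\chi JN_0\sqrt{\log(2+JN_0)} .
\]
Moreover, \eqref{eq:sharp} holds for large $\bar\lambda/\epsilon$ and $0<c\le\bar\lambda$, with constants that depend on $\Omega$ and $\Gamma$.
\end{theorem}

\begin{proof}
Let $e$ be a real hidden mode with eigenvalue $\sigma<c$. The function $v=e\circ f$ is bounded, has finite Dirichlet integral and vanishes on $\partial\Pi$. It solves $\Delta v+Vv=0$ with $V=|f'|^2(\lambda\circ f+\sigma)/\epsilon$, and $|V|\le\Lambda:=2\pi^2J^2N_0^2$. Poincar\'e's inequality in $y$ shows that $\Lambda\ge\pi^2$, so Proposition~\ref{pr:flux} applies.

By conformal invariance of the flux, $\int_0^1\tilde\phi_kg\,dy=-\int_\Gamma\phi_k\partial_ne=0$. Then \eqref{eq:high} and \eqref{eq:tail} give $\|g\|\le C_1\chi\Lambda N^{-2}\|g\|\le\frac12\|g\|$ if $C$ is large. Hence $g=0$ and $e=0$, a contradiction. The last assertion follows as in Corollary~\ref{cor:sharp}, since Theorem~\ref{th:lower} covers these domains.
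\end{proof}

\section{Conclusions}\label{sec:concl}

The rank condition of \cite{V} remains sufficient for every bounded, time-independent reaction coefficient once the number of modes is increased according to \eqref{eq:cond}. The increase vanishes for constant coefficients.

The logarithm in that condition belongs to the control problem itself. When the shapes are fixed before the coefficient is known and $c\le\bar\lambda$, sinusoids and equal patches are optimal up to a constant factor. The same order is obtained on convex sectors and on smooth simply connected domains.

Several questions remain. We have not optimized the constants or estimated the overshoot $M$. The exact order of $m_*$ for $c\gg\bar\lambda$ is not determined here. Our lower bound also does not decide whether the logarithm is needed when the shapes may depend on $\lambda$.

\begin{thebibliography}{99}
\bibitem{BT} M. Badra and T. Takahashi, On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014), 924--956.
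\bibitem{B} V. Barbu, Boundary stabilization of equilibrium solutions to parabolic equations, \emph{IEEE Trans. Automat. Control} 58 (2013), 2416--2420.
\bibitem{EL} S. Ervedoza and K. Le Balc'h, Cost of observability inequalities for elliptic equations in 2-d with potentials and applications to control theory, \emph{Comm. Partial Differential Equations} 48 (2023).
\bibitem{F} H. O. Fattorini, Some remarks on complete controllability, \emph{SIAM J. Control} 4 (1966), 686--694.
\bibitem{FK} N. D. Filonov and S. T. Krymskii, On the speed of decreasing of solutions to the Schr\"odinger equation on a half-cylinder, preprint, 2022.
\bibitem{KSW} C. Kenig, L. Silvestre and J.-N. Wang, On Landis' conjecture in the plane, \emph{Comm. Partial Differential Equations} 40 (2015), 766--789.
\bibitem{KS} M. Krstic and A. Smyshlyaev, \emph{Boundary Control of PDEs: A Course on Backstepping Designs}, SIAM, 2008.
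\bibitem{KR} K. Kunisch and S. S. Rodrigues, Explicit exponential stabilization of nonautonomous linear parabolic-like systems by a finite number of internal actuators, \emph{ESAIM Control Optim. Calc. Var.} 25 (2019).
\bibitem{LMNN} A. Logunov, E. Malinnikova, N. Nadirashvili and F. Nazarov, The Landis conjecture on exponential decay, arXiv:2007.07034.
\bibitem{L} D. L. Lukes, Stabilizability and optimal control, \emph{Funkcial. Ekvac.} 11 (1968), 39--50.
\bibitem{M} V. Z. Meshkov, On the possible rate of decay at infinity of solutions of second order partial differential equations, \emph{Math. USSR-Sb.} 72 (1992), 343--361.
\bibitem{PR} D. Phan and S. S. Rodrigues, Stabilization to trajectories for parabolic equations, arXiv:1608.02412.
\bibitem{Po} Ch. Pommerenke, \emph{Boundary Behaviour of Conformal Maps}, Springer, 1992.
\bibitem{Pr} B. Priyasad, Finite-dimensional localized boundary feedback stabilization of linear parabolic equations with dynamic boundary conditions, arXiv:2612.35908.
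\bibitem{T} R. Triggiani, Boundary feedback stabilizability of parabolic equations, \emph{Appl. Math. Optim.} 6 (1980), 201--220.
\bibitem{U} J. M. Urquiza, Rapid exponential feedback stabilization with unbounded control operators, \emph{SIAM J. Control Optim.} 43 (2005), 2233--2244.
\bibitem{V} R. Vazquez, Backstepping control laws for higher-dimensional PDEs: spatial invariance and domain extension methods, \emph{IMA J. Math. Control Inform.} 42 (2025), dnaf018.
\end{thebibliography}

\end{document}
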